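\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Rat}{\mathscr{R}}
\newcommand{\RH}{\mathscr{RH}_\infty}
\newcommand{\Sbw}{\mathscr{S}_{\mathrm{bw}}}
\newcommand{\wbw}{\omega_{\mathrm{bw}}}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Pates' Theorem on the\\ Heterogeneous Control of Platoons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a predecessor following platoon of $m$th order integrators. Pates
showed that heterogeneous control laws can bring the H-infinity gain from the
leader to the last vehicle arbitrarily close to 1, uniformly in the length of
the platoon, even if no loop may amplify signals above a prescribed frequency.
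We give a short, self-contained proof of this theorem for every $m\geq1$ and
every positive bandwidth. The control laws are explicit: vehicle $k$ uses
$(s+b_k)^m/((s+1)^m-1)$, where the $b_k$ are positive numbers with a small sum.
Internal stability, the bandwidth constraint and the bound on the gain all
follow from one elementary estimate.
\end{abstract}

\section*{Notation}

We write $\Nat=\{1,2,\ldots\}$ and
$\norm{f}_\infty=\sup_{\operatorname{Re}s>0}\abs{f(s)}$. The proper rational
functions of $s$ with real coefficients form the set $\Rat$. Those of finite
norm are called stable, and form the ring $\RH$. Equivalently, $f\in\Rat$ is
stable when it has no pole in $\operatorname{Re}s\geq0$. A control law
$c\in\Rat$ internally stabilises $p\in\Rat$ when
\[
\frac{1}{1+pc},\quad\frac{p}{1+pc},\quad\frac{c}{1+pc},\quad\frac{pc}{1+pc}
\quad\in\RH.
\]

\section{Introduction}

When each vehicle in a platoon reacts only to the gap in front of it, a
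disturbance can grow as it is passed backwards. For double integrator vehicles
that share one linear control law, this growth is exponential in the length of
the platoon. Seiler, Pant and Hedrick \cite{SPH04} traced it to an integral
constraint on the complementary sensitivity function \cite{Mid91}. Related
obstructions are known for richer sensing and communication models \cite{FS18},
and for heterogeneous platoons that are subject to requirements on their
settling response \cite{MB10}.

Letting the control law vary from vehicle to vehicle can nevertheless help, as
in the non-identical designs of \cite{KD04} and the mistuned bidirectional
designs of \cite{BMH09}. Our subject is the main theorem of Pates
\cite[Theorem~1]{Pat24}. It says that for integrator vehicles of any order,
heterogeneous control laws can hold the gain from the leader to the last vehicle
as close to 1 as desired, for all platoon lengths at once and under a bandwidth
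constraint.

The proof in \cite{Pat24}, which is the only earlier one we know of, arranges
that no two vehicles amplify the same frequency. This requires a loop whose gain
exceeds 1 only slightly, and only on a band that is bounded away from zero. That
loop is built using a reduction to orders divisible by four, a Youla
parametrisation with explicit B\'ezout factors, estimates on separate frequency
ranges, and two Maclaurin expansions. Copies of it are then rescaled onto
disjoint bands.

The proof given here uses none of these steps. It rests on two observations.
First, the bands may overlap: if the amounts by which the peaks exceed 1 have a
small sum, then the product of the peaks is close to 1. Second, a loop with an
arbitrarily small excess can be written down directly, by designing for the
stable model $(s+b)^{-m}$ in place of $s^{-m}$.

The tools behind the second observation are classical. The control law is the
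direct synthesis, or internal model control, formula \cite{RMS86} for that
model, and replacing an integrator by a slow lag is a familiar device in process
control. Our estimate is a quantitative instance of the fact that
$\norm{G(1-(\tau s+1)^{-m})}_\infty\to0$ as $\tau\downarrow0$ for stable,
strictly proper $G$; see \cite[Chapter~10]{DFT91}, and the approximate inverses
of Zames \cite{Zam81}. Our contribution is to show that these tools, with
summable parameters, give the whole theorem. Everything that we use is proved
below.

Section~\ref{sec:prob} sets out the model. Section~\ref{sec:res} states and
proves the theorem, and then comments on the resulting design and on
non-identical vehicles. The separate results of \cite{Pat24} on the
bidirectional architecture are not considered.

\section{Problem formulation}\label{sec:prob}

We work with the predecessor following model of \cite{Pat24}. Fix $m\in\Nat$ and
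put $p=s^{-m}$. Vehicle $k$ has position $y_k$, input $u_k$ and control law
$c_k$, and these are related by
\[
y_k=pu_k,\qquad u_k=-c_k\left(y_k-y_{k-1}+d_k\right),\qquad k=1,\ldots,n.
\]
Here $y_0=0$ and the $d_k$ are disturbances, with the motion of the leader
absorbed into $d_1$. Thus $y_k=T_k(y_{k-1}-d_k)$, where
\[
T_k=\frac{pc_k}{1+pc_k}=\frac{c_k}{s^m+c_k}
\]
is the complementary sensitivity function of the $k$th loop. The transfer
function from $d_1$ to $y_n$ is therefore $-T_1T_2\cdots T_n$. The task is to
choose a single sequence $c_1,c_2,\ldots$ of internally stabilising control laws
that keeps the norm of this product small for every $n$, while no loop amplifies
frequencies above a given $\wbw$.

\section{Results}\label{sec:res}

Ideally every $T_k$ would equal $g=(s+1)^{-m}$, whose gain is 1 at zero
frequency and strictly smaller at all others. For $m\geq2$ this is incompatible
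with internal stability, which forces $1-T_k$ to vanish to order $m$ at the
origin. There is no such obstacle for the plant $(s+b)^{-m}$ with $b>0$, where
the control law that yields $g$ is
\begin{equation}\label{eq:c}
c=(s+b)^m\frac{g}{1-g}=\frac{(s+b)^m}{(s+1)^m-1}.
\end{equation}
We prove the theorem by applying this same control law to $s^{-m}$.

\begin{theorem}[Pates \cite{Pat24}]\label{thm:1}
Given $m\in\Nat$ and $\wbw>0$, write $\Sbw$ for the set of those $c\in\Rat$ that
internally stabilise $s^{-m}$ and satisfy
\[
\abs{\frac{c(j\omega)}{(j\omega)^m+c(j\omega)}}\leq1
\quad\text{whenever }\omega\geq\wbw.
\]
Then
\[
\inf_{c_1,c_2,\ldots\in\Sbw}\;\sup_{n\in\Nat}\;
\norm{\prod_{k=1}^n\frac{c_k}{s^m+c_k}}_\infty=1.
\]
\end{theorem}

\begin{proof}
If $c_1\in\Sbw$, then $p/(1+pc_1)=(1-T_1)/s^m$ is stable, so $T_1(0)=1$. Taking
$n=1$ shows that the infimum is at least 1. It remains to prove the reverse
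inequality.

\medskip
\noindent\textit{Part I: One loop.}
Let $0<b<1/m^2$, let $c\in\Rat$ be given by \eqref{eq:c}, and put
\[
g=\left(\frac{1}{s+1}\right)^m,\qquad
h=\left(\frac{s}{s+b}\right)^m,\qquad
e=(1-g)(1-h).
\]
For $\operatorname{Re}s\geq0$, both $1/(s+1)$ and $s/(s+b)$ lie in the closed
unit disc. On that disc
$\abs{1-z^m}=\abs{1-z}\abs{1+z+\cdots+z^{m-1}}\leq m\abs{1-z}$, and so
\begin{equation}\label{eq:e}
\abs{e(s)}\leq\frac{m\abs{s}}{\abs{s+1}}\cdot\frac{mb}{\abs{s+b}}\leq m^2b<1
\qquad(\operatorname{Re}s\geq0).
\end{equation}
Hence $1/(1-e)\in\RH$. Since $pc=g/((1-g)h)$ and $g+(1-g)h=1-e$, the four closed
loop transfer functions are
\begin{equation}\label{eq:four}
\begin{aligned}
\frac{1}{1+pc}&=\frac{(1-g)h}{1-e},\qquad&
\frac{p}{1+pc}&=\frac{(1-g)hp}{1-e},\\[4pt]
\frac{c}{1+pc}&=\frac{g/p}{1-e},&
\frac{pc}{1+pc}&=\frac{g}{1-e}.
\end{aligned}
\end{equation}
The functions $g$, $h$, $hp=(s+b)^{-m}$ and $g/p=s^m/(s+1)^m$ are all stable, so
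$c$ internally stabilises $p$.

\medskip
\noindent\textit{Part II: The platoon.}
The gain $\abs{g(j\omega)}=(1+\omega^2)^{-m/2}$ is strictly decreasing for
$\omega\geq0$, and equals 1 at $\omega=0$. Take any $\varepsilon$ with
$0<\varepsilon\leq1-\abs{g(j\wbw)}$, and let $c_k$ be the control law
\eqref{eq:c} with parameter
\[
b_k=2^{-k}\varepsilon/m^2.
\]
By Part I, $c_k$ internally stabilises $p$, and \eqref{eq:e} and \eqref{eq:four}
give
\begin{equation}\label{eq:T}
\abs{T_k(s)}\leq\frac{\abs{g(s)}}{1-2^{-k}\varepsilon}
\qquad(\operatorname{Re}s\geq0).
\end{equation}
For $\omega\geq\wbw$ we have $\abs{g(j\omega)}\leq1-\varepsilon$, and thus
$\abs{T_k(j\omega)}\leq1$. Therefore $c_k\in\Sbw$. Finally, $\norm{g}_\infty=1$
and $\prod_k(1-x_k)\geq1-\sum_kx_k$ for $x_k\in[0,1]$, so \eqref{eq:T} shows
that for every $n$,
\[
\norm{\prod_{k=1}^nT_k}_\infty
\leq\prod_{k=1}^n\frac{1}{1-2^{-k}\varepsilon}
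\leq\frac{1}{1-\varepsilon}.
\]
Since $\varepsilon$ can be arbitrarily small, the infimum is at most 1.
\end{proof}

\begin{remark}
The integrator in \eqref{eq:c} can be dispensed with. Lowering the exponent in
$h$ to $m-1$ corresponds to the control laws
\[
c_k=\frac{s(s+b_k)^{m-1}}{(s+1)^m-1},
\]
which have order at most $m-1$ once the common factor $s$ is removed. Both
\eqref{eq:e} and \eqref{eq:four} still hold, and the numerator
$(1-g)hp=(s+b)^{1-m}(1-g)/s$ is still stable because $g(0)=1$. Part II is
unchanged. For double integrator vehicles, the infimum in Theorem~\ref{thm:1} is
therefore approached by the lead compensators $c_k=(s+b_k)/(s+2)$.
\end{remark}

\begin{remark}
An extension to non-identical minimum phase vehicles is stated without proof in
\cite[Remark~1]{Pat24}. The argument above gives it in the following form. Let
$p_k=s^{-m}q_k$, where $q_k\in\Rat$ has no poles or zeros in
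$\operatorname{Re}s\geq0$. Let $m_k\geq m$ be the relative degree of $p_k$.
Define $g_k$ and $h_k$ as in Part I, with exponent $m_k$ and parameter
$b_k=2^{-k}\varepsilon/m_k^2$, and set
\[
c_k=\frac{g_k}{(1-g_k)h_kp_k}\in\Rat.
\]
Then \eqref{eq:e} and \eqref{eq:four} hold for each loop, and $h_kp_k$ and
$g_k/p_k$ are stable, so $c_k$ internally stabilises $p_k$. Since
$\abs{g_k}\leq\abs{g}$ in $\operatorname{Re}s\geq0$, the functions
$T_k=p_kc_k/(1+p_kc_k)$ satisfy \eqref{eq:T}, and the rest of Part II applies.
The pole of $p_1$ at the origin still forces $T_1(0)=1$ for every internally
stabilising $c_1$, so the infimum is again 1.
\end{remark}

\begin{remark}
The loops in \cite{Pat24} are rescaled copies of one another, and their
bandwidths tend to zero geometrically along the platoon. Here \eqref{eq:e} and
\eqref{eq:four} give $\norm{g/T_k-1}_\infty\leq2^{-k}\varepsilon$, so for small
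$\varepsilon$ every vehicle follows its predecessor with nearly the same
frequency response $g$. Slow dynamics are nonetheless present. As $k\to\infty$,
the characteristic polynomial $s^m((s+1)^m-1)+(s+b_k)^m$ tends to $s^m(s+1)^m$,
so $m$ of its roots approach the origin. Theorem~\ref{thm:1} makes no uniform
claim about the decay rates of these modes, or about disturbances that enter at
the vehicle inputs.
\end{remark}

\section{Conclusions}

Pates' theorem follows from an approximation property of a single loop. The
complementary sensitivity function of an $m$th order integrator can be brought
within any relative error of $(s+1)^{-m}$ by an explicit internally stabilising
control law. Small errors give the bandwidth constraint, and summable errors
give a bound that does not depend on the length of the platoon.

\end{document}
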